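# On the Loss of Conditioning in Conic Reformulations of Compact Ground-Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much conditioning must be lost when a compact convex ground-set $P\subset\mathbb R^n$ is written in conic form, with no limit on the number of auxiliary variables or constraints. For Euclidean norms and linear, second-order or semidefinite cones, the best Renegar condition number of a conic system that projects onto $P$ lies between $\sqrt\gamma/3$ and $O(\sqrt{\nu\gamma})$. Here $\gamma$ is the least weight of a cone factorization of the slacks of $P$, and $\nu\le n+1$ measures the asymmetry of $P$. For centrally symmetric $P$ the two bounds agree up to an absolute constant.

For the matching polytope on $n$ nodes, the best condition number is $2^{\Theta(n)}$. The lower bound survives if arbitrary cones of bounded dimension are also allowed. It holds in $\ell_p$ and Schatten norms for each fixed $1<p<\infty$, and fails for $p=1,\infty$. Thus a problem can have ground-set condition number at most 4 while every description of its feasible region over these cones is exponentially ill-conditioned in Euclidean norms. This does not follow from lower bounds on size: some 0/1 polytopes need semidefinite lifts of exponential size, yet have linear forms with Euclidean condition number $O(\sqrt n)$.

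*Key words:* condition number; ground-set model; conic optimization; extended formulation; matching polytope

*MSC subject classification:* Primary: 90C25, 90C31; secondary: 90C22, 52B12

## 1. Introduction

Renegar [22, 23] attached to the conic problem

$$(CP_d)\qquad \min\ c^tx\quad\text{s.t.}\quad Ax-b\in C_Y,\quad x\in C_X,$$

with data $d=(A,b,c)$, the condition number

$$C(d)=\frac{\|d\|}{\min\{\rho_P(d),\rho_D(d)\}},\qquad \|d\|=\max\{\|A\|,\|b\|,\|c\|_*\}.$$

Here $\rho_P(d)$ and $\rho_D(d)$ are the distances from $d$ to the primal infeasible and the dual infeasible data. This number bounds the size of solutions, their sensitivity to the data, and the running time of several algorithms. Freund and Ordóñez [8] carried the theory over to the ground-set model

$$(GP_d)\qquad \min\ c^tx\quad\text{s.t.}\quad Ax-b\in C_Y,\quad x\in P,$$

in which the closed convex set $P$ is never perturbed. Their motivation was that one problem has many conic forms, whose condition numbers can differ greatly (see Ordóñez and Freund [19, §2]).

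Examples of bad conic forms leave the underlying question open. *Does a well-conditioned ground-set problem always have some well-conditioned form over the cones that solvers use?* If so, the conic theory would suffice in principle. Since the definition of $C(d)$ does not involve the dimension, a fair test must allow forms of any size. We answer the question for compact ground-sets. The results below use Euclidean norms unless stated otherwise.

1. For linear, second-order or semidefinite cones, the best condition number of a conic form of $P\subset\mathbb R^n$ is the square root of a factorization weight $\gamma$. This holds up to an absolute constant if $P$ is centrally symmetric, and up to $O(\sqrt n)$ in general (Theorem 3.1). If $P\subseteq B(0,R)$ with $R\ge1$, a single form loses a factor of at most $O(Rn\gamma)$ on all well-posed feasible data (Theorem 3.2).

2. The answer to the question is negative. Every form of the matching polytope on $n$ nodes has condition number $2^{\Omega(n)}$, whatever its size. The form may mix the above cones with arbitrary cones of bounded dimension, such as exponential and power cones. It may also use $\ell_p$ and Schatten norms for any fixed $1<p<\infty$ (Theorem 4.1 and Corollary 4.1). Linear optimization over this ground-set takes polynomial time [5].

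3. A polytope with a small semidefinite lift has a well-conditioned one, but the converse fails exponentially (Proposition 5.1 and Theorem 5.1). Exponential lower bounds on conditioning are therefore stronger statements than exponential lower bounds on size.

Preconditioning of a given conic system was studied by Epelman and Freund [6]. Work on reformulations with auxiliary variables has concentrated on their size. Yannakakis [26] characterized the least size by a factorization rank, and Gouveia, Parrilo and Thomas [10] extended this to general cones. Theorem 3.1 is a counterpart of their theorems for condition numbers. Without the cone constraints, our weight would be the classical $\gamma_2$ norm (see Linial and Shraibman [17]). Norms of factors also occur as tools in size bounds [4, 16, 25].

Lower bounds on size are due to Fiorini et al. [7], Rothvoß [25], and Braun and Pokutta [3] for linear lifts, and to Lee, Raghavendra and Steurer [16] and Kothari and Lin [15] for semidefinite lifts. The work closest to §4 is the preprint of OpenAI [18], which proves that semidefinite lifts of the perfect matching polytope have size $2^{\Omega(n)}$. We adopt its architecture: cells with terminals, a local averaging estimate, a potential updated cell by cell, and a parity functional in the manner of Grigoriev [11]. Its Frobenius potential is already dimension-free, and the case $p=2$ of our Proposition 4.1 is close to being implicit there. We replace its orthogonal splitting step by a square-root construction that works in every Schatten norm.

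Section 2 gives the definitions, §3 proves the characterization, and §4 treats the matching polytope. Section 5 compares conditioning with size, and §6 contains concluding remarks.

**Notation and general assumptions.** All spaces are finite-dimensional. Norms are Euclidean (Frobenius for matrix variables) unless stated otherwise, and linear operators carry the operator norm. We write $K^*$ for the dual cone, $\mathbb S^r_+$ for the positive semidefinite (PSD) matrices of order $r$, $\|\cdot\|_p$ for the $\ell_p$ or Schatten norm, and $p'=p/(p-1)$. Expectations over finite sets are uniform. Constants in $O(\cdot)$ are absolute. We set $C(d)=\infty$ if $\rho_P(d)$ or $\rho_D(d)$ is zero.

**Assumption 1.1.** *The ground-set $P\subset\mathbb R^n$ is compact and convex, and has more than one point.*

## 2. Conic forms and factorizations

**2.1. Conic systems.** A *conic system* $F$ consists of data $(N,g)$ and closed convex cones $J_X,J_Y$. Its solution set and condition number are

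$$Z=\{z\in J_X\mid Nz-g\in J_Y\},\qquad C(F):=C(N,g,0).$$

We use three formulas from [8, Theorems 4.1 and 4.2], whose conic cases go back to [9, 23]. They hold for arbitrary norms. If $(GP_d)$ is feasible, then $\rho_P(d)$ is the largest $r$ such that, whenever $\|v\|\le r$, the conditions

$$Ax-bt-v\in C_Y,\qquad \|x\|+t\le1,\qquad (x,t)\in\operatorname{cl}\{(x,t)\mid t>0,\ x\in tP\}\tag{1}$$

have a solution. The same holds for a conic system, for which the last condition reads $x\in J_X$, $t\ge0$. If $Z\neq\varnothing$, then

$$\rho_P(N,g,\hat c)=\min\big\{\max\{\|N^ty+s\|_*,|g^ty-u|\}\ \big|\ y\in J_Y^*,\ \|y\|_*=1,\ s\in J_X^*,\ u\ge0\big\}.\tag{2}$$

If the dual problem is feasible, as it is when $\hat c=0$, then

$$\rho_D(N,g,\hat c)=\min\big\{\max\{\operatorname{dist}(Nz,J_Y),\hat c^tz\}\ \big|\ z\in J_X,\ \|z\|=1\big\}.\tag{3}$$

Adding an objective cannot help both minimization and maximization. Indeed, one of $\pm\hat c^tz$ is always nonpositive, so (2) and (3) give

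$$\max\{C(N,g,\hat c),\,C(N,g,-\hat c)\}\ge C(F)\quad\text{for every }\hat c.\tag{4}$$

**2.2. The best conic form.** Let $\mathcal K$ be a family of self-dual cones that contains $\mathbb R_+$ and is closed under products. The main examples are the orthants (LP), the products of second-order cones, and the products of PSD cones (SDP).

**Definition 2.1.** A *$\mathcal K$-form* of $P$ is a conic system $F$ together with an affine map $\pi$ such that $\pi(Z)=P$. Each of $J_X,J_Y$ must be a product of a member of $\mathcal K$, a whole space and a zero cone, any of which may be absent. We put

$$\mathcal C_{\mathcal K}(P):=\inf\{C(F)\mid (F,\pi)\text{ is a $\mathcal K$-form of }P\}.$$

There is no restriction on the dimensions of $F$ or on the norm of $\pi$.

**2.3. Factorization weight and asymmetry.** Let $\Lambda(P)$ be the set of affine functions $\ell$ on $\mathbb R^n$ with $0\le\ell\le1$ on $P$.

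**Definition 2.2.** A *$\mathcal K$-factorization* of $P$ consists of a cone $K\in\mathcal K$ and maps $\alpha:P\to K$ and $\beta:\Lambda(P)\to K$ such that $\ell(x)=\langle\alpha(x),\beta(\ell)\rangle$. Its *weight* is $\sup\|\alpha\|\cdot\sup\|\beta\|$. The infimum of the weights is $\gamma_{\mathcal K}(P)\in[1,\infty]$.

Let $\nu(P)$ be the least $\nu$ for which some $x_0\in P$ satisfies $\max_P\ell\le\nu\,\ell(x_0)$ for all $\ell\in\Lambda(P)$. This is one plus Minkowski's measure of asymmetry. Thus $2\le\nu(P)\le n+1$, and $\nu(P)=2$ if $P$ is centrally symmetric.

## 3. Characterization of the best condition number

We state the results first and prove them at the end of the section. Write $\gamma=\gamma_{\mathcal K}(P)$ and $\nu=\nu(P)$.

**Theorem 3.1.** *With Euclidean norms,*

$$\tfrac13\sqrt\gamma\ \le\ \mathcal C_{\mathcal K}(P)\ \le\ O\big(\sqrt{\nu\gamma}\big).$$

The same weight bounds the loss when a form of $P$ is substituted into $(GP_d)$.

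**Theorem 3.2.** *Suppose that $\gamma<\infty$ and $P\subseteq B(0,R)$ with $R\ge1$. There is a $\mathcal K$-form of $P$, with $\pi$ linear, that has the following property. For every closed convex cone $C_Y\ne\mathbb R^m$ and every $d$ with $C(d)<\infty$, there is $\omega>0$ such that the conic instance*

$$\hat d:\qquad \min\ \omega\,c^t\pi(z)\quad\text{s.t.}\quad \omega(A\pi(z)-b)\in C_Y,\quad Nz-g\in J_Y,\quad z\in J_X$$

*satisfies $C(\hat d)\le O(R\nu\gamma)\,C(d)$ in Euclidean norms.*

Conversely, if $0\in P$, every form loses a factor of at least $\sqrt\gamma/3$ on some instance. For $d=(0,-1,0)$ and $C_Y=\mathbb R_+$ we have $C(d)=1$ and $C(\hat d)\ge C(F)$.

**Example 3.1.** Let $P=[-1,1]^n$. Its usual description has condition number at least $\sqrt{2n}$ by (3). Every $\ell\in\Lambda(P)$ is a nonnegative combination of the functions $1$ and $1\pm x_i$, with coefficients summing to at most one. Hence $\gamma\le\sqrt{4n+1}$.

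For a lower bound, take any factorization and put $w_i=\beta(\frac{1+x_i}2)-\beta(\frac{1-x_i}2)$. Then $n=\langle\alpha(x),\sum_ix_iw_i\rangle$ at every vertex $x$. Averaging over the vertices gives $\gamma\ge\sqrt n/2$. So the best conic form of a box has condition number $\Theta(n^{1/4})$, for every family $\mathcal K$.

The lower bound in Theorem 3.1 rests on the following lemma, which holds for arbitrary norms and cones. Scaling $(N,g)$ by a positive number changes neither $Z$ nor $C(F)$.

**Lemma 3.1.** *Suppose that $Z$ has more than one point, $\|(N,g,0)\|=1$, and $\kappa:=C(F)<\infty$. Then $\kappa\ge1$, and:*

(a) *Every $z\in Z$ satisfies $\|z\|\le\kappa$ and $\|Nz-g\|\le2\kappa$.*

(b) *Every affine $\ell$ with $0\le\ell\le1$ on $Z$ can be written as*

$$\ell(z)=s^tz+y^t(Nz-g)+u,\qquad s\in J_X^*,\quad y\in J_Y^*,\quad u\in[0,1].$$

*Moreover, there are $\bar s\in s+J_X^*$ and $\bar y\in y+J_Y^*$ with $\|\bar s\|_*,\|\bar y\|_*\le\kappa$.*

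**Proof.** By (3), $\rho_D\le\|N\|\le1$, so $\kappa\ge1$. For $z\in Z$, (3) also gives $\rho_D\|z\|\le\operatorname{dist}(Nz,J_Y)\le\|g\|\le1$. This proves (a).

Since $\rho_P>0$, the problem $\min_Z\ell$ has no duality gap and its dual is attained [8, Theorems 3.1 and 3.3]. This gives the representation in (b), with $u=\min_Z\ell$. Adding the corresponding representation of $1-\ell$, we get an identity

$$1=\bar s^tz+\bar y^t(Nz-g)+\bar u$$

with $\bar s\in s+J_X^*$, $\bar y\in y+J_Y^*$ and $\bar u\ge0$. Thus $N^t\bar y+\bar s=0$ and $\bar u-g^t\bar y=1$. Now (2) gives $\|\bar y\|_*\le1/\rho_P\le\kappa$, and $\|\bar s\|_*\le\|\bar y\|_*$. $\square$

The upper bound needs a polyhedral substitute for the constraint $\|u\|\le r$ that stays well-conditioned in every dimension.

**Lemma 3.2.** *There is an absolute constant $\mu\ge1$ with the following property. For every Euclidean space $\mathcal E\ne\{0\}$ there are a Euclidean space $\mathcal W$, an integer $D$, and a linear map $\Gamma:\mathcal E\times\mathbb R\times\mathcal W\to\mathbb R^{D+1}$ with $\|\Gamma\|\le2$ such that:*

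(a) *For all $(u,r,w)$, $\ \|(u,w)\|\le\mu\big(r+2\operatorname{dist}(\Gamma(u,r,w),\mathbb R^{D+1}_+)\big)$.*

(b) *If $r\ge\mu(\|u\|+\|v\|)$, then $\Gamma(u,r,w)\ge v$ for some $w$ with $\|w\|\le2\mu(\|u\|+\|v\|)$.*

**Proof.** Let $c_\delta$ be the constants in Kashin's theorem (Proposition A.1). Put

$$c'=c_{1/2},\qquad j=\lceil40/c'^2\rceil,\qquad c''=c_{1/j},\qquad D=j\dim\mathcal E,\qquad e=(1,\dots,1)/\sqrt D.$$

Choose a uniformly random pair of orthogonal subspaces $L_0,L_1\subset\mathbb R^D$, each of dimension $\dim\mathcal E$. Each of the following holds with probability at least $4/5$:

- $\|\xi\|_1\ge c'\sqrt D\|\xi\|$ for all $\xi\in L_0+L_1$;
- $\|\xi\|_1\ge c''\sqrt D\|\xi\|$ for all $\xi\in L_1^\perp$;
- $|e^t\xi|\le c'\|\xi\|/2$ for all $\xi\in L_0+L_1$.

The third claim is Markov's inequality, because the projection of $e$ onto $L_0+L_1$ has expected squared norm $2/j$. Fix a pair with all three properties. Identify $\mathcal E$ with $L_0$, and set

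$$\mathcal W=L_1,\qquad\Gamma(u,r,w)=(u+w+re,\ r),\qquad\mu=\max\{4/c',1/c''\}.$$

To prove (a), let $\xi=u+w$ and let $\eta$ be the distance in (a). Then $r\ge-\eta$, and the negative part $\xi_-$ of $\xi$ satisfies

$$\tfrac{c'}4\sqrt D\|\xi\|\le\tfrac12\big(\|\xi\|_1-\sqrt D\,e^t\xi\big)=\|\xi_-\|_1\le\sqrt D\,(\eta+\max\{r,0\})\le\sqrt D\,(r+2\eta).$$

To prove (b), write $v=(v',v'')\in\mathbb R^D\times\mathbb R$. By duality, the $\ell_\infty$ distance from $v'-u$ to $L_1$ equals

$$\max\{\xi^t(v'-u)\mid\xi\in L_1^\perp,\ \|\xi\|_1\le1\}\le\frac{\|v'-u\|}{c''\sqrt D}.$$

So $v'-u=w+f$ with $w\in L_1$ and $\sqrt D\|f\|_\infty\le\mu(\|u\|+\|v\|)\le r$. Then $u+w+re-v'=re-f\ge0$ and $r\ge v''$. Finally, $\|w\|\le\|v'-u\|+\|f\|\le2\mu(\|u\|+\|v\|)$. $\square$

**Proof of Theorem 3.1.** *Lower bound.* Take a $\mathcal K$-form with $\kappa=C(F)<\infty$, normalized as in Lemma 3.1. For $x\in P$ choose $z\in Z$ with $\pi(z)=x$. For $\ell\in\Lambda(P)$ apply Lemma 3.1(b) to $\ell\circ\pi$.

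Whole-space and zero-cone factors contribute nothing to $s^tz+y^t(Nz-g)$. Delete those components from $(z,Nz-g,1)$ and $(s,y,u)$, and call the results $\alpha(x)$ and $\beta(\ell)$. This is a $\mathcal K$-factorization with $\|\alpha\|^2\le6\kappa^2$. Elements $a,a'$ of a self-dual cone satisfy $\|a\|\le\|a+a'\|$, so comparison with $(\bar s,\bar y)$ gives $\|\beta\|^2\le3\kappa^2$. Hence $\gamma\le9\kappa^2$.

*Upper bound: the system.* Take a factorization through $K\subset\mathcal E$ of weight at most $2\gamma$. Put $\kappa=\sqrt{2\nu\gamma}\ge2$, and rescale so that $\|\alpha\|\le\kappa$ and $\|\beta\|\le\kappa/\nu$. Let

$$L=\operatorname{span}\{(\alpha(x),\kappa)\mid x\in P\}\subset\mathcal E\times\mathbb R.$$

For $(a,\sigma)=\sum_i\lambda_i(\alpha(x_i),\kappa)$, put $\Phi(a,\sigma)=\sum_i\lambda_ix_i$. Every $\ell(x)=s^tx+s_0$ in $\Lambda(P)$ satisfies

$$\langle a,\beta(\ell)\rangle=s^t\Phi(a,\sigma)+s_0\sigma/\kappa.\tag{5}$$

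The vectors $s$ that occur span $\mathbb R^n$, so $\Phi$ is a well-defined linear map on $L$.

Let $F$ have free variables $z=((a,\sigma),h,\tau,w_1,w_2)\in L\times\mathcal E\times\mathbb R\times\mathcal W^2$ and the five constraints

$$a+h\in K,\quad\Gamma\Big(h,\frac{\tau}{\mu\kappa},w_1\Big)\ge0,\quad\Gamma\big(a,\mu(\sigma+\tau),w_2\big)\ge0,\quad\tau\ge0,\quad\frac\sigma\kappa+\tau=1.\tag{6}$$

Then $\|(N,g,0)\|=O(1)$. With $x_0$ as in the definition of $\nu$, put $\pi(z)=\Phi(a,\sigma)+\tau x_0$. The idea is that $a$ may leave $K$, provided that $\pi(z)$ moves toward $x_0$ in compensation.

*The image is $P$.* Given $x\in P$, take $(a,\sigma)=(\alpha(x),\kappa)$, set $h,\tau,w_1$ to zero, and obtain $w_2$ from Lemma 3.2(b). This gives

$$z\in Z,\qquad\pi(z)=x,\qquad\|z\|=O(\kappa).\tag{7}$$

Conversely, let $z\in Z$. Lemma 3.2(a) gives $\|h\|\le\tau/\kappa$. If $\ell\in\Lambda(P)$ and $\max_P\ell=1$, then (5) and (6) give

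$$\ell(\pi(z))=\langle a,\beta(\ell)\rangle+\tau\ell(x_0)\ge-\|h\|\kappa/\nu+\tau/\nu\ge0.$$

Such functions separate $P$ from every outside point, so $\pi(z)\in P$.

*The dual distance.* For arbitrary $z$, let $\eta=\operatorname{dist}(Nz,J_Y)$. Then $\tau\ge-\eta$ and $|\sigma/\kappa+\tau|\le\eta$. Lemma 3.2(a), applied to the third constraint, gives $\sigma+\tau\ge-2\eta$. Therefore

$$(1-1/\kappa)\,\tau=(\sigma/\kappa+\tau)-(\sigma+\tau)/\kappa\le2\eta.$$

It follows that $|\tau|\le4\eta$ and $|\sigma|\le5\kappa\eta$. Lemma 3.2(a) now bounds $(h,w_1)$ and $(a,w_2)$, and gives $\|z\|=O(\kappa\eta)$. By (3), $1/\rho_D=O(\kappa)$.

*The primal distance.* Let $v=(v_1,\dots,v_5)$ have norm at most one, with one component for each constraint in (6). Take

$$(a,\sigma)=0,\qquad h=v_1,\qquad\tau=2\mu^2\kappa,\qquad t=\tau-v_5\ge0,$$

and obtain $w_1,w_2$ from Lemma 3.2(b) with right-hand sides $v_2,v_3$. Then

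$$Nz-gt-v\in J_Y,\qquad\|z\|+t=O(\kappa),\qquad\pi(z)=2\mu^2\kappa\,x_0.\tag{8}$$

By (1), $1/\rho_P=O(\kappa)$. Hence $C(F)=O(\kappa)$. $\square$

**Proof of Theorem 3.2.** Use the form (6) and $\omega=1/(R\kappa\|d\|)$. For a unit vector $s$, apply (5) to the two functions $(R\pm s^tx)/(2R)$ and subtract. This gives $\|\Phi\|\le R\kappa$, so $\|\pi\|\le2R\kappa$ and $\|\hat d\|=O(1)$.

Because $\rho_D(N,g,0)>0$, every objective is dual feasible for $F$, and hence for $\hat d$. By (3), $1/\rho_D(\hat d)\le1/\rho_D(N,g,0)=O(\kappa)$.

The instance $\hat d$ is feasible because $d$ is. Let $\|(v_0,v)\|\le1$, and let $(z_1,t_1)$ satisfy (8) for $v$. The residual $v'=v_0-\omega(A\pi(z_1)-bt_1)$ has norm $O(1)$. By (1) and the compactness of $P$, there are $x\in P$ and $t\ge0$ with

$$\omega t(Ax-b)-v'\in C_Y,\qquad t\le\frac{\|v'\|}{\omega\rho_P(d)}=O(R\kappa\,C(d)).$$

Let $z_2$ satisfy (7) for this $x$. The pair $(z_1+tz_2,\ t_1+t)$ satisfies the inclusion in (1) for $\hat d$ and $(v_0,v)$. Since $C(d)\ge1$ [8, Remark 2.1], its norm is $O(R\kappa^2C(d))$. Thus $1/\rho_P(\hat d)=O(R\nu\gamma\,C(d))$. $\square$

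## 4. A tractable ground-set with no well-conditioned conic form

Let $P_n$ be the convex hull of the incidence vectors of all matchings in the complete graph on $n$ nodes.

**4.1. Statement of the results.** The lower bound covers more cones and norms than Definition 2.1.

**Definition 4.1.** A *$(p,q)$-system* is a conic system in which $J_X$ and $J_Y$ are products of any number of blocks, and both spaces carry the $\ell_p$ sum of the block norms. Each block is one of the following:

- a PSD cone of any order, with the Schatten $p$-norm;
- a second-order cone of any dimension, with the Euclidean norm;
- a linear subspace of any normed space;
- any closed convex cone in a normed space of dimension at most $q$.

For example, $p=2$ and $q=3$ covers all mixtures of linear, second-order, semidefinite, exponential and three-dimensional power cones in Euclidean norms.

**Theorem 4.1.** *For every $1<p<\infty$ and integer $q\ge1$ there are $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $0\le\varepsilon\le1/n_0$. If $F$ is a $(p,q)$-system and $P_n\subseteq\pi(Z)\subseteq(1+\varepsilon)P_n$ for some affine map $\pi$, then*

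$$C(F)\ge2^{c_0\min\{n,\,1/\varepsilon\}},$$

*where $1/0=\infty$.*

**Corollary 4.1.** *Let $\|c\|\le n$. The ground-set problem*

$$\min\ c^tx\quad\text{s.t.}\quad n/4-\textstyle\sum_ex_e\ge0,\quad x\in P_n$$

*has Euclidean condition number $C(d)\le4$, as does the problem with objective $-c$. For fixed $q$, every $(2,q)$-system whose solution set maps affinely onto the feasible region of this problem satisfies*

$$\max\{C(N,g,\hat c),C(N,g,-\hat c)\}\ge2^{\Omega(n)}\quad\text{for every }\hat c.$$

**Remark 4.1.** The range of $p$ cannot be enlarged. For $p=1$, every polytope is an image of a simplex $\{z\ge0\mid\sum z_i=1\}$, and this system has condition number 1 by (2) and (3).

For $p=\infty$, take Edmonds' inequalities [5] with $x$ free. The data have norm at most $n^2$. The point with all $x_e=1/(2n)$ has all slacks at least $1/(2n)$, so $\rho_P\ge1/(4n)$ by (1). The sign and degree constraints give $\rho_D\ge1/n$ by (3). The condition number is therefore $O(n^3)$.

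In Euclidean norms the same system has condition number $2^{O(n)}$, since it has $2^{O(n)}$ rows. Thus $\mathcal C_{\mathcal K}(P_n)=2^{\Theta(n)}$ for linear, second-order and semidefinite forms.

**4.2. Factorizations of the odd-cut matrix.** Let $\delta(U)$ be the set of edges with exactly one end in $U$.

**Proposition 4.1.** *For every $1<p<\infty$ and $\Delta\ge1$ there is an odd integer $k$ such that the following holds for all even $m\ge4$. Let $A_U$ and $B_M$ be PSD matrices of any common order, indexed by the odd subsets $U$ and the perfect matchings $M$ of a set of $km$ nodes. Suppose that*

$$\big|\operatorname{tr}(A_UB_M)-\big(|\delta(U)\cap M|-\tfrac12\big)\big|\le2^{-m-2}\quad\text{for all }U,M.$$

*Then $\max_U\|A_U\|_{p'}\cdot\max_M\|B_M\|_p\ge\Delta^m$.*

We use a three-terminal version of the construction in [18]. A *cell* is a set of $k$ nodes, where $k$ is large and odd. A *configuration* $x$ consists of an ordered triple of distinct nodes, called terminals, and a pairing of the other $k-3$ nodes. Fix $u\in\{(k-1)/2,(k+1)/2\}$, and let

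$$Y=\{y\in\{\pm1\}^3\mid y_1y_2y_3=(-1)^u\}.$$

Say that $x$ is *$y$-compatible* with a $u$-subset $U$ of the cell if $U$ splits no pair of $x$, and terminal $i$ lies in $U$ exactly when $y_i=-1$. For a function $G$ of configurations, let $T_yG(U)$ be the average of $G$ over those that are $y$-compatible with $U$.

By symmetry, a uniformly random $y$-compatible pair $(U,x)$ has uniform marginals. So $T_y$ does not increase the norm $\|G\|_{L_p}:=(\mathbb E\|G\|_p^p)^{1/p}$ of a matrix-valued function.

**Lemma 4.1.** *For each $1<p<\infty$ there are numbers $\sigma_p(k)$, tending to zero as $k\to\infty$, such that*

$$\|T_yG-\mathbb EG\|_{L_p}\le\sigma_p(k)\,\|G\|_{L_p}$$

*for both values of $u$, all $y\in Y$, and all square-matrix-valued $G$ of any order.*

The proof is in the appendix. The next lemma turns four nearby PSD matrices into the values of a single Gram representation whose nonconstant terms are damped. For $\lambda\ge1$, put $\varphi(y)=(1,y_1/\lambda,y_2/\lambda,y_3/\lambda)^t$.

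**Lemma 4.2.** *Let $G_y$ ($y\in Y$) and $\bar G$ belong to $\mathbb S^r_+$. There is $G'\in\mathbb S^{4r}_+$ such that $(\varphi(y)\otimes I)^tG'(\varphi(y)\otimes I)=G_y$ for all $y\in Y$, and*

$$\|G'\|_p\le\mathbb E_y\|G_y\|_p+\lambda^2\,\mathbb E_y\|G_y-\bar G\|_p.$$

**Proof.** The functions $1,y_1,y_2,y_3$ form an orthonormal basis on $Y$. Hence $G_y^{1/2}=V_0+\sum_{i=1}^3y_iV_i$ for some symmetric matrices $V_i$. Stack $V_0,\lambda V_1,\lambda V_2,\lambda V_3$ vertically into a matrix $W$, and put $G'=WW^t$. The required identity holds because $(\varphi(y)\otimes I)^tW=G_y^{1/2}$.

The nonzero eigenvalues of $G'$ are those of $W^tW$. Parseval's identity, applied to $G_y^{1/2}$ and to $G_y^{1/2}-\bar G^{1/2}$, gives

$$W^tW=V_0^2+\lambda^2\sum_{i=1}^3V_i^2\ \preceq\ \mathbb E_yG_y+\lambda^2\,\mathbb E_y\big(G_y^{1/2}-\bar G^{1/2}\big)^2.$$

Take norms and apply Proposition A.3. $\square$

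Now let $H$ be a cubic graph on $\{1,\dots,m\}$ with edge set $E_H$ and expansion $h$, as in Proposition A.2. Give each vertex $v$ its own cell, and label the three terminals of that cell by the edges at $v$. Choose the size $u_v$ to be odd for exactly one $v$, and let $Y_v$ be the corresponding set of sign patterns.

Put $y_{v,0}=1$. The monomials $y^I=\prod_vy_{v,I_v}$, for $I\in\{0,1,2,3\}^m$, form an orthonormal basis of the functions on $\prod_vY_v$. A product of monomials is a monomial up to sign. Let $|I|$ be the number of nonzero entries of $I$. For an edge $e=vv'$, put $\chi_e=y_{v,e}y_{v',e}$.

The following is a form of Grigoriev's parity functional [11].

**Lemma 4.3.** *Let $\theta=h/(10(h+3))$. There is a linear functional $\mathcal L$ with $\mathcal L(1)=1$, $\mathcal L(\chi_e)=1$ for all $e$, and $|\mathcal L(y^I)|\le1$ for all $I$, such that the matrix $(\mathcal L(y^Iy^J))_{|I|,|J|\le\theta m}$ is PSD.*

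**Proof.** For $D\subseteq E_H$, put $\chi_D=\prod_{e\in D}\chi_e$. Call a vertex *mixed* if one or two of its edges lie in $D$. Up to sign, $\chi_D$ is a monomial whose support is the set of mixed vertices. Since $H$ is connected, $\chi_D=\pm\chi_{D'}$ exactly when $D'$ is $D$ or its complement. We may therefore define $\mathcal L(\chi_D)=1$ whenever $|D|<|E_H|/2$, and let $\mathcal L$ vanish on all monomials not covered by this rule.

Suppose that $D$ has at most $2\theta m$ mixed vertices. After complementing $D$ if necessary, the set $S$ of vertices with all three edges in $D$ has $|S|\le m/2$. Every edge leaving $S$ ends at a mixed vertex, so $h|S|\le6\theta m$. Hence

$$|D|/|E_H|\le(|S|+2\theta m)/m\le1/5.$$

Among the indices with $|I|\le\theta m$, write $I\sim J$ if $y^Iy^J=\pm\chi_D$ for some $D$. This is an equivalence relation, and $\mathcal L(y^Iy^J)=0$ across different classes. Within a class, fix $I_0$ and write $y^I=\epsilon_I\chi_{D_I}y^{I_0}$, where $\epsilon_I=\pm1$ and $|D_I|\le|E_H|/5$. The symmetric difference of $D_I$ and $D_J$ has fewer than $|E_H|/2$ edges, so $\mathcal L(y^Iy^J)=\epsilon_I\epsilon_J$. The matrix is therefore block diagonal with PSD blocks of rank one. $\square$

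**Proof of Proposition 4.1.** Set $\lambda=(64\Delta)^{1/\theta}$, and choose $k$ so that $\lambda^2\sigma_p(k)\le1$. Let $w$ be the product of maxima to be bounded.

Configurations $x_1,\dots,x_m$ in the cells determine a perfect matching $M(x)$. It consists of all the internal pairs and, for each $e\in E_H$, the edge joining the two terminals labelled $e$. Put $G_0(x)=B_{M(x)}$.

We construct PSD-valued functions $G_j(U_1,\dots,U_j,x_{j+1},\dots,x_m)$ for $j=1,\dots,m$. Fix all arguments of $G_{j-1}$ except $x_j$, and call the resulting function $G$. For each $U_j$, apply Lemma 4.2 to the matrices $T_yG(U_j)$, with $\bar G=\mathbb EG$, and let $G_j$ be the result. Minkowski's inequality and Lemma 4.1 give

$$\big(\mathbb E_{U_j}\|G_j\|_p^p\big)^{1/p}\le(1+\lambda^2\sigma_p(k))\,\|G\|_{L_p}\le2\|G\|_{L_p}.$$

Averaging $p$th powers over the other arguments gives $\|G_j\|_{L_p}\le2\|G_{j-1}\|_{L_p}$. We can therefore fix $U_1,\dots,U_m$ such that $G^*=G_m(U_1,\dots,U_m)$ satisfies $\|G^*\|_p\le2^m\max_M\|B_M\|_p$. The union $U$ of the sets $U_v$ is odd.

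Let $\bar B(y)$ be the average of $B_{M(x)}$ over all $x$ in which each $x_v$ is $y_v$-compatible with $U_v$. The identity in Lemma 4.2 is linear in $G'$, so it is preserved by the later averaging steps. By induction,

$$\bar B(y)=\sum_{I,J}\lambda^{-|I|-|J|}\,y^Iy^J\,G^*_{IJ},$$

where the $G^*_{IJ}$ are the blocks of $G^*$. Put $Q_{IJ}=\operatorname{tr}(A_UG^*_{IJ})$. The matrix $Q$ is PSD, and $|Q_{IJ}|\le2^mw$ by Hölder's inequality.

Apply $\mathcal L$ to $f(y)=\operatorname{tr}(A_U\bar B(y))$. By Lemma 4.3, the terms with $|I|,|J|\le\theta m$ have a nonnegative sum. There are at most $16^m$ other terms, so

$$\mathcal L(f)\ge-32^m\lambda^{-\theta m}w=-(2\Delta)^{-m}w.\tag{9}$$

On the other hand, every matching in the average $\bar B(y)$ has exactly $\sum_e(1-\chi_e(y))/2$ edges in $\delta(U)$. Therefore

$$f=\sum_e\frac{1-\chi_e}2-\frac12+\zeta,\qquad|\zeta|\le2^{-m-2}\text{ everywhere}.$$

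By Cauchy–Schwarz and Parseval, the absolute values of the $4^m$ coefficients of $\zeta$ sum to at most $1/4$. Hence $\mathcal L(f)\le-1/4$. Together with (9), this gives $w\ge(2\Delta)^m/4\ge\Delta^m$. $\square$

**4.3. Proofs of the main results.**

**Proof of Theorem 4.1.** Take $k$ from Proposition 4.1 with $\Delta=2^{2q+1}$. Let $m$ be the largest even integer with $km\le\min\{n,1/(2\varepsilon)\}$, and fix $km$ of the nodes. For $n_0$ large we have $m\ge4$. We may assume that $\kappa=C(F)<\infty$ and $\|(N,g,0)\|=1$.

For an odd subset $U$ of the fixed nodes, put

$$\ell_U(x)=|U|-\tfrac12-2\sum_{e\subseteq U}x_e.$$

On $(1+\varepsilon)P_n$ we have $0\le2\sum_{e\subseteq U}x_e\le(1+\varepsilon)(|U|-1)$, so $0\le\ell_U\le km$ there. At a perfect matching $M$ of the fixed nodes, $\ell_U$ equals $|\delta(U)\cap M|-\frac12$.

For each such $M$, choose $z\in Z$ that maps to its incidence vector, and let $a_j(M)$ be the block components of $(z,Nz-g)$. Apply Lemma 3.1(b) to $\ell_U\circ\pi/(km)$, and let $b_j(U)$ and $\bar b_j(U)$ be the block components of $(s,y)$ and $(\bar s,\bar y)$. Then

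$$\frac{|\delta(U)\cap M|-\frac12}{km}=u(U)+\sum_j\langle a_j(M),b_j(U)\rangle,$$

$$\Big(\sum_j\|a_j\|^p\Big)^{1/p}\le3\kappa,\qquad\Big(\sum_j\|\bar b_j\|_*^{p'}\Big)^{1/p'}\le2\kappa.\tag{10}$$

Fix $0<\eta\le1$. We claim that for each block there are PSD matrices $A_j(U)$ and $B_j(M)$ with

$$\|B_j\|_p\le2\|a_j\|,\quad\|A_j\|_{p'}\le(3/\eta)^q\|\bar b_j\|_*,\quad|\operatorname{tr}(A_jB_j)-\langle a_j,b_j\rangle|\le\eta\|a_j\|\|\bar b_j\|_*.\tag{11}$$

*Subspace block.* The pairing vanishes, and we take zero matrices.

*PSD block.* Take $B_j=a_j$ and $A_j=b_j$, and use $0\preceq b_j\preceq\bar b_j$.

*Second-order block.* Here $\|b_j\|\le\|\bar b_j\|$ by self-duality. Choose real symmetric, traceless, pairwise anticommuting matrices $S_i$ of some order $D$ with $S_i^2=I$. The map $S(t,\xi)=tI+\sum_i\xi_iS_i$ sends the cone into $\mathbb S^D_+$. It satisfies $\operatorname{tr}(S(a)S(b))=D\langle a,b\rangle$ and $\|S(a)\|_\infty\le\sqrt2\|a\|$. Take $B_j=D^{-1/p}S(a_j)$ and $A_j=D^{-1/p'}S(b_j)$.

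*Block $K_j\ne\{0\}$ of dimension at most $q$.* For $a\in K_j$ we have

$$0\le\langle a,b_j(U)\rangle\le\langle a,\bar b_j(U)\rangle\le\|a\|\,\|\bar b_j(U)\|_*.$$

So the unit vectors of $K_j$ lie in the unit ball of the seminorm $a\mapsto\max_U|\langle a,b_j(U)\rangle|/\|\bar b_j(U)\|_*$, where terms with $\bar b_j(U)=0$ count as zero. By the volume bound, these unit vectors have an $\eta$-net for the seminorm consisting of at most $(3/\eta)^q$ of them. Let $A_j(U)$ be diagonal, with entry $\langle\xi,b_j(U)\rangle$ for each net point $\xi$. Let $B_j(M)$ be diagonal with the single entry $\|a_j\|$ at a net point nearest to $a_j/\|a_j\|$, or zero if $a_j=0$. This proves (11).

Form the direct sums over $j$, append the scalars $u(U)$ and $1$ respectively, and multiply the first factor by $km$. By (10), (11) and Hölder's inequality, we obtain PSD matrices with

$$\|A_U\|_{p'}\le3km\,\kappa\,(3/\eta)^q,\qquad\|B_M\|_p\le7\kappa,$$

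whose trace products are within $6km\,\kappa^2\eta$ of $|\delta(U)\cap M|-\frac12$.

Choose $\eta=2^{-m-2}/(6km\,\kappa^2)$. Proposition 4.1 gives

$$2^{(2q+1)m}\le21km\,\kappa^2\,\big(72km\,\kappa^2\,2^m\big)^q\le(72km\,\kappa^2)^{q+1}\,2^{qm}.$$

Thus $\kappa^2\ge2^m/(72km)$. Since $k$ depends only on $p$ and $q$, the theorem follows. $\square$

**Proof of Corollary 4.1.** We have $\|d\|\le n$. The point $x=0$ stays feasible under every perturbation of size at most $n/4$. Also $\rho_D(d)=\infty$, because $P_n$ is bounded [8, Proposition 2.2]. Hence $C(d)\le4$.

Every matching on $\lfloor n/2\rfloor$ nodes has at most $n/4$ edges. So a coordinate projection maps the feasible region onto $P_{\lfloor n/2\rfloor}$. Now apply Theorem 4.1 and (4). $\square$

## 5. Conditioning and size

A *semidefinite lift of order $r$* expresses $P$ as an affine image of an affine section of $\mathbb S^r_+$. The first result combines Theorem 3.1 with a rescaling in the spirit of Briët, Dadush and Pokutta [4].

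**Proposition 5.1.** *If a polytope $P\subset\mathbb R^n$ has a semidefinite lift of order $r$, then it has a factorization through $\mathbb S^{r+1}_+$ with $\|\alpha\|\le r+1$ and $\|\beta\|\le1$. Hence $\mathcal C_{\rm SDP}(P)=O(\sqrt{nr})$.*

In particular, Theorem 4.1 implies the exponential lower bound of [18] on the order of lifts. The next theorem shows that there is no general implication in the other direction. For a set $T$ of vectors in $\{0,1\}^n$ with even coordinate sum, let $P_T=\operatorname{conv}(\{0,1\}^n\setminus T)$.

**Theorem 5.1.** *For every $n\ge4$ and every such $T$, we have $\mathcal C_{\rm LP}(P_T)=O(\sqrt n)$. However, for all but a vanishing fraction of the sets $T$ as $n\to\infty$, every semidefinite lift of $P_T$ has order greater than $2^{n/5}$.*

**Proof of Proposition 5.1.** Restrict the lift to the smallest face of $\mathbb S^r_+$ that contains it, so that Slater's condition holds. As in [10], conic duality gives a factorization of order at most $r+1$, where the extra diagonal entry carries the constant term. Define $\alpha$ first on the vertices, and extend it to $P$ by convex combinations.

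Compress all factors to the sum of the ranges of the matrices $\alpha(x)$. Let $X$ maximize the determinant over the convex hull of the vertex factors. After a congruence on $\alpha$ and the inverse congruence on $\beta$, we may assume $X=I$. The optimality condition gives $\operatorname{tr}\alpha(x)\le r+1$. Also, $\operatorname{tr}\beta(\ell)=\langle X,\beta(\ell)\rangle$ is an average of values of $\ell$ on $P$, so it is at most one. The Frobenius norm of a PSD matrix is at most its trace. Pad with zeros and apply Theorem 3.1. $\square$

**Proof of Theorem 5.1.** For $y\in\{0,1\}^n$, let $h_y$ be the affine function that equals $\|x-y\|_1$ on the unit cube. Then

$$P_T=\{x\in[0,1]^n\mid h_y(x)\ge1\text{ for all }y\in T\}.$$

When $T$ contains all even vectors, this is Jeroslow's description [13]. In general, a point of the right-hand side either satisfies all of Jeroslow's inequalities, or lies in the simplex spanned by an even $y\notin T$ and its neighbors. In both cases it lies in $P_T$. The reverse inclusion is clear.

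By Farkas' lemma, each $\ell\in\Lambda(P_T)$ is thus a nonnegative combination of the *generators* $1$, $x_i$, $1-x_i$ and $h_y-1$ ($y\in T$).

*A factorization of small weight.* For distinct 0/1 vectors $x$ and $y$, the number $h_y(x)-1$ counts the pairs $i<j$ such that $x$ and $y$ first differ at $i$ and also differ at $j$. (Discounting one differing coordinate is a device also used by Hrubeš [12].) Introduce a coordinate for each tuple $(i,j,\xi,\zeta)$ with $i<j$, $\xi\in\{0,1\}^i$ and $\zeta\in\{0,1\}$. Define 0/1 vectors as follows:

- $\alpha(x)$ is one where $\xi=(x_1,\dots,x_i)$ and $\zeta=x_j$;
- $\beta(h_y-1)$ is one where $\xi=(y_1,\dots,y_{i-1},1-y_i)$ and $\zeta=1-y_j$.

Each vector has $\binom n2$ ones, and their inner product is $h_y(x)-1$. Append the coordinates $1$, $x_i$ and $1-x_i$ to $\alpha(x)$, and represent the other generators by unit vectors. Then $\|\alpha(x)\|\le n$ at the vertices, and hence on $P_T$ after extension by convex combinations.

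Let $x_0=(\frac12,\dots,\frac12)\in P_T$. Since $n-1\le3(n/2-1)$, every generator $\ell$ satisfies $\max_{P_T}\ell\le3\ell(x_0)$ and $\|\beta(\ell)\|\le3\ell(x_0)$. Both inequalities pass to nonnegative combinations. Hence $\nu(P_T)\le3$ and $\gamma_{\rm LP}(P_T)\le3n$. Theorem 3.1 gives the first claim.

*Counting.* We follow the method of Rothvoß [24] and of [4]. Suppose that $P_T$ has a lift of order at most $r=\lfloor2^{n/5}\rfloor$, and take $\alpha,\beta$ from Proposition 5.1. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of $\{(x,1,\alpha(x))\mid x\in P_T\}$. It acts on a space of dimension at most $D=n+1+(r+1)^2$. For $y\in\{0,1\}^n$, put

$$\psi(y)=\min\{\|\Pi(y,1,a)\|\mid a\succeq0,\ \|a\|\le r+1\}.$$

If $y\notin T$, then $\psi(y)=0$. If $y\in T$, let $\ell=(h_y-1)/n\in\Lambda(P_T)$ and write $\ell(x)=s^tx+s_0$. The vector $(-s,-s_0,\beta(\ell))$ lies in the range of $\Pi$ and has norm at most 2. Its inner product with $(y,1,a)$ is at least $1/n$ for every $a\succeq0$. So $\psi(y)\ge1/(2n)$.

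Since $\|(y,1,a)\|\le D$, the projectors of two different sets $T$ differ by at least $1/(2nD)$ in operator norm. They therefore differ by at least $1/(2nD^2)$ in some entry. So at most

$$(4nD^2+1)^{D^2}=2^{O(n2^{4n/5})}$$

of the $2^{2^{n-1}}$ sets $T$ admit such a lift. $\square$

## 6. Concluding remarks

In Euclidean norms, the ground-set theory of [8] cannot be recovered from the conic theory over the standard cones by choosing a better description of the feasible region, however large. For linear, second-order and semidefinite forms of a compact ground-set, the obstruction is measured by $\gamma_{\mathcal K}(P)$.

The choice of norm matters. The computations in [19] use $\ell_1$ and $\ell_\infty$ norms, and Remark 4.1 shows that at $p=1$ and $p=\infty$ an exponentially large form can be well-conditioned. We have not determined the best dependence of the rate in Theorem 4.1 on $p$ and $q$.

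We also do not know whether the factor $\sqrt\nu$ in Theorem 3.1 is necessary. Finally, unbounded ground-sets are not covered, since any form of such a set has $C(F)=\infty$. A characterization for them would have to involve the objective.

## Appendix

This appendix collects the supporting results used above.

**Proposition A.1** (Kashin [14]; see Pisier [20, Chapter 6]). *For each $\delta\in(0,1)$ there is $c_\delta\in(0,1]$ with the following property. For every $D$, a uniformly random subspace of $\mathbb R^D$ of any given dimension at most $(1-\delta)D$ satisfies, with probability at least $4/5$, the inequality $\|\xi\|_1\ge c_\delta\sqrt D\|\xi\|$ for all of its vectors $\xi$.*

**Proposition A.2** (Bollobás [2]). *There is $h>0$ such that, for every even $m\ge4$, some cubic graph on $m$ vertices has at least $h|S|$ edges leaving every vertex set $S$ with $|S|\le m/2$.*

The cited result covers large $m$. For the finitely many other values, take any connected cubic graph and decrease $h$.

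**Proposition A.3** (see Ando [1]). *For PSD matrices $G,\bar G$ and $1\le p\le\infty$,*

$$\|(G^{1/2}-\bar G^{1/2})^2\|_p\le\|G-\bar G\|_p.$$

**Proof.** Put $X=G^{1/2}-\bar G^{1/2}$ and $S=G^{1/2}+\bar G^{1/2}$. Then $G-\bar G=(XS+SX)/2$ and $S\succeq\pm X$. In an eigenbasis of $X$ with eigenvalues $x_i$, the diagonal entries of $G-\bar G$ are $x_iS_{ii}$. These have absolute value at least $x_i^2$. The $\ell_p$ norm of the diagonal of a matrix is at most its Schatten $p$-norm. $\square$

**Proof of Lemma 4.1.** The scalar estimate is the trace argument of [18], adapted to three terminals. Let $\sigma$ be the $L_2$ operator norm of $T_y-\mathbb E$ on scalar functions.

The symmetric matrix $T_yT_y^*$ is the transition matrix of the walk $U\to x\to U'$ along $y$-compatible pairs. Given $x$, a compatible set consists of the prescribed terminals and $t$ of the $s=(k-3)/2$ pairs, where $|t-s/2|\le1$. Put $t'=s-t$. One step exchanges $l$ pairs with probability $\binom tl\binom{t'}l/\binom st$. Given $U$ and $l$, symmetry makes $U'$ uniform among the $\binom u{2l}\binom{k-u}{2l}$ sets with $|U\setminus U'|=2l$.

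Since $u\ge2t$ and $k-u\ge2t'$, summing the squared entries gives

$$\operatorname{tr}\big((T_yT_y^*)^2\big)\le\frac{\binom ku}{\binom st^2}\sum_{l=0}^{\min\{t,t'\}}a_t(l)\,a_{t'}(l),\qquad a_t(l):=\frac{\binom tl^2}{\binom{2t}{2l}}=\frac{\binom{2l}l\binom{2t-2l}{t-l}}{\binom{2t}t}.$$

By Stirling's formula, the prefactor is $O(\sqrt k)$ and

$$a_t(l)^2=O\Big(\frac{t+1}{(l+1)(t-l+1)}\Big).$$

Hence $\sum_la_t(l)^2=O(\log k)$, and likewise for $t'$. By Cauchy–Schwarz, the trace is $O(\sqrt k\log k)$.

Each eigenspace of $T_yT_y^*$ on the functions of mean zero is a representation of the symmetric group of the cell. It contains no trivial representation, because the action on $u$-subsets is transitive. It contains no sign representation, because each subset is fixed by a transposition. For $k\ge5$, all other irreducible representations have dimension at least $k-1$. Thus $(k-1)\sigma^4=O(\sqrt k\log k)$, and $\sigma\to0$ uniformly in $u$ and $y$.

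Applied entrywise, the scalar estimate shows that $T_y-\mathbb E$ has norm at most $\sigma$ on complex matrix-valued functions when $p=2$. Its norm is at most 2 when $p=1$ or $p=\infty$. The Riesz–Thorin theorem for Schatten classes (see Pisier and Xu [21]) now gives the bound $2\sigma^{2/\max\{p,p'\}}$, which tends to zero. $\square$
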